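# Average-cost games with many agents need not have approximate Nash equilibria in stationary local policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time $N$-agent games with average costs whose transition probabilities depend on the empirical distribution of the states. Policies are stationary, possibly randomized, and use only the agent's own state. It is known that a mean-field equilibrium policy can fail to be an approximate Nash equilibrium in this setting. We prove that there may be no approximate equilibrium in such policies at all. We construct an open set of games with three states and three actions, and an $\varepsilon>0$, such that for every large $N$ no profile, symmetric or not, is an $\varepsilon$-Nash equilibrium. Openness refers to the Lipschitz norm for transitions and the uniform norm for costs. All transition probabilities are close to $1/3$, so the usual drift and minorization conditions hold.

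We then show that existence is restored if each agent draws its stationary policy from a private lottery before play begins. This holds on Polish spaces, with compact actions and bounded continuous costs, under drift, minorization and total variation continuity of the transitions. Suitable approximate equilibria in lotteries converge along subsequences to mean-field equilibria whose state-measure is a stationary random process.

## 1. Introduction

This paper concerns stochastic games with many identical agents, each of which observes its own state and minimizes a long-run average cost. The agents are coupled, in costs and in dynamics, through the empirical distribution of their states. We ask whether such games have decentralized approximate Nash equilibria once the population is large.

Producing such equilibria is a principal purpose of the mean-field games of Huang, Malhamé and Caines [12] and Lasry and Lions [15]. One solves the game for an infinite population and gives the resulting policy to every agent. For discounted costs in discrete time, Saldi, Başar and Raginsky [18] carried out this program on Polish spaces, with transitions that depend on the mean-field term.

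Less is known for average costs. Biswas [4] treats finite-agent games with decoupled dynamics. Saldi [17] proves that a stationary mean-field equilibrium exists on Polish spaces under drift and minorization conditions. His approximation theorem, however, requires transitions that do not depend on the mean-field term. Więcek [20], working on compact spaces, identifies two cases in which the approximation is valid and gives an example in which it fails. That example is the closest earlier result to ours.

In continuous time, Cohen and Zell [7] construct asymptotic equilibria for finite-state ergodic games. Cardaliaguet and Rainer [6] show that equilibria with history-dependent punishments can have limits other than the mean-field equilibrium; see also [9], and [21] on the convergence problem.

The failure of the mean-field policy leaves the basic question open. Some other profile, perhaps asymmetric or dependent on $N$, might always be an approximate equilibrium. There is good reason to expect this, because large anonymous games in which each player has a small effect on the others have approximate equilibria in pure strategies [16, 13, 2].

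Our main result, Theorem 3.2, gives a negative answer for the policies and the equilibrium notion of [17]. On an open set of three-state games, the average gain from a unilateral deviation is bounded away from zero, uniformly over all profiles and all large $N$. Thus no other choice of infinite-population model can yield the approximation theorem of [17] for general coupled dynamics. Nor can that theorem be recovered for generic games. The result concerns stationary policies, and we make no claim about policies that use time or past observations.

The obstruction is metastability. In our games the population stays for exponentially long periods in each of three phases. The costs rule out any equilibrium in which a phase has negligible weight, so coexistence of the phases is forced by incentives and needs no fine tuning. When the phases coexist, a single agent changes their weights by an amount that does not vanish as $N\to\infty$. This effect always leaves a profitable deviation.

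The reduction to rates between phases follows the ideas of Freidlin and Wentzell [10], and the cost matrix is a rock–paper–scissors matrix of Shapley's type [19]. Large deviation estimates are too coarse to see one agent, however. The main work is to estimate the *ratio* of two exponentially small rates, uniformly over heterogeneous populations and over perturbations of the game.

Theorem 3.3 shows what remains true. If transitions are continuous in total variation, one private lottery over stationary policies restores existence, with no decoupling, contraction or stability assumption. The limits are stationary analogues of the weak equilibria of Lacker [14]. This part combines known tools: a weak topology on policies [5], the invariance of limits of stationary laws [3], and the fact that independent randomization hides an individual [1].

Section 2 describes the infinite-population model. Section 3 introduces the finite game and states the two theorems, which are proved in Sections 4 and 5. Section 6 concludes.

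**Notation.** For a Polish space $\mathsf E$, $\mathcal P(\mathsf E)$ is the set of Borel probability measures with the weak topology. We write $\delta_x$ for a Dirac measure, $\|\cdot\|$ for the supremum norm and $D(\cdot\|\cdot)$ for relative entropy. The total variation distance takes values in $[0,1]$.

## 2. Mean-field games and mean-field equilibria

A game consists of Polish state and action spaces $\mathsf X$ and $\mathsf A$, a transition kernel $p:\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)\to\mathcal P(\mathsf X)$, and a cost $c:\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)\to\mathbb R$. As in [17], a *policy* is a stochastic kernel $\pi$ on $\mathsf A$ given $\mathsf X$. The set of policies is $\Pi$.

**Assumption 1.**

- (a) $c$ is bounded and continuous.
- (b) $p$ is weakly continuous.
- (c) $\mathsf A$ is compact.
- (d) There is a nonzero measure $\lambda$ with $p(\cdot|x,a,\mu)\ge\lambda$ for all $(x,a,\mu)$.
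- (e) There are $\alpha\in(0,1)$, $L<\infty$ and a continuous $w\ge0$ with compact sublevel sets such that $\int w(y)\,p(dy|x,a,\mu)\le\alpha w(x)+L$ for all $(x,a,\mu)$.

Let $J_\mu(\pi)$ be the average cost of $\pi$ when the last argument of $p$ and $c$ is held at $\mu$. By (d), it does not depend on the initial state.

**Definition 2.1.** A pair $(\pi^*,\mu^*)$ is a *mean-field equilibrium* if $\pi^*$ minimizes $J_{\mu^*}$ and
$$\mu^*=\int p(\cdot|x,a,\mu^*)\,\pi^*(da|x)\,\mu^*(dx).$$

Existence under drift and minorization is the first main theorem of [17]. Our positive result uses a wider notion of equilibrium and one more assumption, which follows from Assumption 1 when $\mathsf X$ is finite.

**Assumption 2.** The kernel $p$ is continuous in total variation.

Suppose both assumptions hold. Let $\psi$ be a mixture, with positive weights, of the measures $p(\cdot|x,a,\mu)$ over a countable dense set of arguments. Then $\psi$ dominates every $p(\cdot|x,a,\mu)$, and policies that agree $\psi$-almost everywhere give the same average costs. We identify $\pi$ with $\psi(dx)\pi(da|x)$. These measures form a tight closed set, so $\Pi$ becomes a compact metrizable space.

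On $\mathsf Z=\mathsf X\times\mathsf A$ define
$$K_\pi(dy,da|z,\mu)=p(dy|z,\mu)\,\pi(da|y).$$
This kernel is weakly continuous in $(\pi,z,\mu)$. Indeed, it is continuous in $(z,\mu)$ in total variation, uniformly in $\pi$. Continuity in $\pi$ follows by approximating the density of $p(\cdot|z,\mu)$ in $L^1(\psi)$ by bounded continuous functions.

Given a flow $\boldsymbol\mu=(\mu_t)_{t\in\mathbb Z}$ in $\mathcal P(\mathsf X)$, start from any law on $\mathsf Z$ and apply $K_\pi(\cdot|\cdot,\mu_{t-n}),\dots,K_\pi(\cdot|\cdot,\mu_{t-1})$. Each kernel contracts total variation by the factor $1-\lambda(\mathsf X)$. Hence the result is within $(1-\lambda(\mathsf X))^n$ of a limit $G_t(\pi,\boldsymbol\mu)\in\mathcal P(\mathsf Z)$ that does not depend on the starting law. As a uniform limit, $G_t$ is weakly continuous in $(\pi,\boldsymbol\mu)$.

A shift-invariant law $\Gamma$ on flows is *consistent* with $\theta\in\mathcal P(\Pi)$ if, $\Gamma$-almost surely, $\mu_t$ is the $\mathsf X$-marginal of $\int G_t(\pi,\boldsymbol\mu)\,\theta(d\pi)$ for every $t$. The cost of $\pi$ against $\Gamma$ is
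$$J_\Gamma(\pi)=\iint c(z,\mu_0)\,G_0(\pi,\boldsymbol\mu)(dz)\,\Gamma(d\boldsymbol\mu),$$
which is continuous in $\pi$.

**Definition 2.2.** A pair $(\theta,\Gamma)$ is a *weak mean-field equilibrium* if $\Gamma$ is consistent with $\theta$ and $\theta$ is concentrated on the minimizers of $J_\Gamma$.

Definition 2.1 is the case of a single policy and a deterministic constant flow.

## 3. Finite player game

There are $N$ agents with states $x_i(t)$ and empirical distribution $e_t=\frac1N\sum_i\delta_{x_i(t)}$. Under a profile $\boldsymbol\pi=(\pi_1,\dots,\pi_N)\in\Pi^N$, independently across agents,
$$a_i(t)\sim\pi_i(\cdot|x_i(t)),\qquad x_i(t+1)\sim p(\cdot|x_i(t),a_i(t),e_t).$$
The cost of Agent $i$ is
$$J_i^N(\boldsymbol\pi)=\limsup_{T\to\infty}\frac1T\,E\sum_{t=0}^{T-1}c(x_i(t),a_i(t),e_t).$$
The joint state chain is minorized by $\lambda^{\otimes N}$. It therefore has a unique invariant law, and $J_i^N$ is the stationary expectation of the one-stage cost. The *regret* of Agent $i$ is
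$$R_i^N(\boldsymbol\pi)=J_i^N(\boldsymbol\pi)-\inf_{\pi\in\Pi}J_i^N(\boldsymbol\pi_{-i},\pi).$$

Under Assumption 2, a *lottery* is an element $\theta\in\mathcal P(\Pi)$. Each agent draws a policy from $\theta$, privately and independently, and keeps it forever. Put
$$U_N(\pi,\theta)=\int J_1^N(\pi,\pi_2,\dots,\pi_N)\,\theta(d\pi_2)\cdots\theta(d\pi_N).$$
Let $\Gamma_N(\theta)$ be the law of $(e_t)_{t\in\mathbb Z}$ when the policies are drawn from $\theta$ and the chain is stationary given the draws.

**Definition 3.1.** A profile is an *$\varepsilon$-Nash equilibrium* if $R_i^N(\boldsymbol\pi)\le\varepsilon$ for all $i$. A lottery $\theta$ is an *$\varepsilon$-Nash lottery* if
$$\int U_N(\pi,\theta)\,\theta(d\pi)\le\inf_{\pi\in\Pi} U_N(\pi,\theta)+\varepsilon .$$

Let $\mathcal G$ be the set of games with $\mathsf X=\mathsf A=\{-1,0,1\}$ in which $p$ is Lipschitz and $c$ is continuous in $\mu$. The distance between $(p,c)$ and $(p',c')$ is the largest of $\|c-c'\|$, $\|p-p'\|$ and the Lipschitz constants of the entries of $p-p'$. Here $\mathcal P(\mathsf X)$ carries the $\ell^1$ norm.

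**Theorem 3.2.** *Let $b\in(0,1/6]$. There are a nonempty open set $\mathcal U\subset\mathcal G$, a number $\varepsilon>0$ and an integer $N_0$ with the following properties. Every game in $\mathcal U$ has $|p(y|x,a,\mu)-1/3|\le b$, and so satisfies Assumptions 1 and 2. For every game in $\mathcal U$ and every $N\ge N_0$:*

*(a) Every profile $\boldsymbol\pi\in\Pi^N$ satisfies*
$$\frac1N\sum_{i=1}^NR_i^N(\boldsymbol\pi)>\varepsilon .$$
*In particular, there is no $\varepsilon$-Nash equilibrium.*

*(b) Under every $\varepsilon$-Nash lottery, the stationary empirical distribution $e_0$ lies in each of three fixed disjoint closed sets with probability at least $1/4$.*

*The set $\mathcal U$ contains games in which $p$ and $c$ are polynomials in $\mu$.*

Since $b$ is arbitrary, the kernel can be uniformly as close as we wish to one that does not depend on $\mu$. Its Lipschitz constant is large, and $\varepsilon$ is a small number depending on $b$.

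**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every $N$ there is a $0$-Nash lottery.*

*(b) Let $\varepsilon_N>0$, $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$. There are $\varepsilon_N$-Nash lotteries $\theta_N$ such that the sequence $(\theta_N,\Gamma_N(\theta_N))$ is relatively compact and all its limit points are weak mean-field equilibria.*

*(c) Let $(\pi^*,\mu^*)$ be a mean-field equilibrium. Suppose that the only law consistent with $\delta_{\pi^*}$ is that of the constant flow $\mu^*$. Then, for every $\varepsilon>0$, the profile $(\pi^*,\dots,\pi^*)$ is an $\varepsilon$-Nash equilibrium for all large $N$.*

By Theorem 3.2, neither the lotteries nor the random limiting state-measure can be removed from part (b).

## 4. Proof of Theorem 3.2

**The games.** Let $m(\mu)=\mu(1)-\mu(-1)$ and $q_u(y)=\frac13+\frac{uy}2$, so that $m(q_u)=u$. For $j\in\{-1,0,1\}$ let
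$$I_j(u)=\min\{D(\mu\|q_{jb}):m(\mu)=u\}.$$
This is the Cramér rate function of $q_{jb}$. It is smooth and strictly convex on $(-1,1)$ and vanishes at $jb$. Hence there is a unique $\zeta\in(0,b)$ with $I_0(\zeta)=I_1(\zeta)=:B>0$. By symmetry, $I_0(-\zeta)=I_{-1}(-\zeta)=B$.

The minimizer defining $I_1(\zeta)$ is $\nu(y)\propto q_b(y)e^{-\tau y}$ for some $\tau>0$. Therefore
$$\gamma_0:=-\frac16\sum_y\frac{y\,\nu(y)}{q_b(y)}>0 .$$

Put $\rho=\frac12\min(\zeta,b-\zeta)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\rho]$ and $1$ on $[b-\rho,\infty)$, and set
$$d(a,u)=\chi(u)\,(1_{\{a=1\}}-1_{\{a=0\}})-\chi(-u)\,(1_{\{a=-1\}}-1_{\{a=0\}}).$$

Let $\eta>0$ be small, and put $s=\eta^7$ and $\gamma=\gamma_0\eta$. Choose a smooth, odd, nondecreasing function $g$ such that

- $g=0$ on $[0,\zeta-2s]$ and $g=b$ on $[\zeta+2s,1]$;
- on $[\zeta-s,\zeta+s]$, $g$ is affine and rises from $s$ to $b-s$.

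Define
$$p^\circ(y|x,a,\mu)=\frac13+\frac y2\Big[g(m(\mu))+\eta\,1_{\{x=0\}}\,d(a,m(\mu))\Big].$$
Actions matter only in state $0$. That state always has probability $1/3$, so being in it reveals nothing about the phase.

With indices taken modulo $3$, define the matrix $M$ by
$$M(j+1,j)=0,\qquad M(j,j)=1,\qquad M(j-1,j)=3 .$$
Let $c^\circ$ be continuous with values in $[0,9]$, and such that
$$c^\circ(x,a,\mu)=3\cdot1_{\{x=0\}}\,M(a,j)\quad\text{whenever }|m(\mu)-jb|\le\rho .$$

Let $\mathcal U_\eta$ be the open ball of radius $\eta^2$ around $(p^\circ,c^\circ)$. It contains polynomial games, as one sees by approximating $g$ and $\chi$ in $C^1$ and $c^\circ$ uniformly. For small $\eta$, its games satisfy $|p-1/3|\le b$ and $p\ge1/5$. We shall take $\mathcal U=\mathcal U_\eta$ and $\varepsilon=\gamma/10$.

**Conventions.** The letter $C$ and the constants in $O(\cdot)$ depend only on $b$ and $\chi$, and may change from line to line. All statements are made for sufficiently small $\eta$ and for $N\ge N_0(\eta)$, where $N_0(\eta)\ge\eta^{-2}$. The symbol $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. All estimates are uniform over games in $\mathcal U_\eta$, profiles and configurations.

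For $\mathbf x\in\mathsf X^N$, write $e(\mathbf x)$ for its empirical distribution and $m(\mathbf x)=\frac1N\sum_ix_i$. Under a profile, the transition law $P(\mathbf x,\cdot)$ is a product measure with factors
$$q_{g(m(\mathbf x))}+r_i(\cdot|x_i,e(\mathbf x)),\qquad |r_i|\le\eta,\qquad r_i(y|x,\cdot)\text{ is $C\eta$-Lipschitz}.\tag{4.1}$$

We partition $\mathsf X^N$ into three *basins* and two *strips*:
$$W_0=\{|m|<\zeta-s\},\qquad W_{\pm1}=\{\pm m>\zeta+s\},\qquad S_\pm=\{|m\mp\zeta|\le s\}.$$
The *core* of $W_j$ is $V_j=\{|m-jb|\le\rho\}$. Indices $j,k$ are *neighbours* if $|j-k|=1$ as integers, and $S_{jk}$ is then the strip between their basins. A step of the chain is *long* if it passes from one side of $W_0$ to the other.

Let $\varpi$ be the invariant law of $P$. We use the vectors $v,\sigma_i,\bar\sigma\in\mathbb R^3$ given by
$$v_j=\varpi(W_j),\qquad \sigma_i=\pi_i(\cdot|0),\qquad \bar\sigma=\frac1N\sum_i\sigma_i .$$
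The next proposition contains everything we need about the dynamics. Its essential feature is that the main term in (b) does not decrease with $N$.

**Proposition 4.1.**

*(a) We have $\sum_jv_j=1+O(\eta^2)$, $\varpi(V_j)=v_j+O(\eta^2)$ and $J_i^N(\boldsymbol\pi)=\sigma_i^\top Mv+O(\eta^2)$.*

*(b) If $\boldsymbol\pi'$ differs from $\boldsymbol\pi$ only for Agent $i$, and $\Delta=\sigma_i'-\sigma_i$, then for all $j,k$,*
$$\log\frac{v_j'}{v_k'}-\log\frac{v_j}{v_k}=\gamma\,(\Delta(j)-\Delta(k))+O(\eta^{3/2}).$$

*(c) For all $j,k$, we have $\frac1N\log(v_j/v_k)=\gamma\,(\bar\sigma(j)-\bar\sigma(k))+O(\eta^{3/2})$.*

We prove it through four auxiliary results, starting with estimates on the exponential scale.

**Proposition 4.2.** *There is $\kappa=Cs\log(1/s)$ such that the following hold.*

*(a) Let $\mathsf q$ be a product law whose factors are entrywise within $2\eta$ of $q_{jb}$, such as $P(\mathbf x,\cdot)$ for $\mathbf x\in W_j$. For each neighbour $k$ of $j$,*
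$$\mathsf q(V_j^c)\le e^{-N/C},\qquad \mathsf q(W_j^c)\le e^{-N(B-C\eta)},\qquad \mathsf q(W_k)\ge e^{-N(B+C\eta)} .$$
*If the factors are within $2\eta^2$ of $q_{jb}$, the same bounds hold with $\eta^2$ in place of $\eta$.*

*(b) A long step has probability at most $e^{-N(B+1/C)}$ from a basin, and at most $e^{-N/C}$ from a strip.*

*(c) If all entries of the factors of a product law $\mathsf q$ are at least $1/5$, then $\mathsf q(S_{jk})\le e^{\kappa N}\mathsf q(W_k)$.*

*(d) From any configuration, the expected time to reach a basin is at most $2e^{\kappa N}$. The $\varpi$-probability of being outside the three cores is at most $e^{-N/C}$.*

*Proof.* The first bound in (a) is Hoeffding's inequality. The density of $\mathsf q$ with respect to $q_{jb}^{\otimes N}$ lies between $e^{-C\eta N}$ and $e^{C\eta N}$. The other two bounds therefore follow from Cramér's theorem [8], since $I_j=B+O(s)$ on the strips adjacent to $W_j$. The proof with $\eta^2$ is identical.

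The same comparison, together with $I_{\pm1}(0)>B$, gives the first claim in (b). From $S_+$, the next value of $m$ has mean at least $-2\eta$, so Hoeffding's inequality gives the second claim. The case of $S_-$ is symmetric.

For (c), map each configuration in $S_{jk}$ to one in $W_k$ by changing at most $3sN$ coordinates. This changes its probability by a factor of at most $5^{3sN}$. Each image has at most $\sum_{l\le3sN}\binom Nl2^l$ preimages. The product of these two bounds is at most $e^{\kappa N}$.

By (c), every step lands in a basin with probability at least $e^{-\kappa N}/2$. This gives the first claim in (d). Decomposing according to the last visit to a basin and using (a), we get $\varpi(S_+\cup S_-)\le2e^{\kappa N}e^{-N/C}$. A step from a basin lands in a core except with probability $e^{-N/C}$. Since $\kappa\to0$ as $\eta\to0$, the last claim follows. ∎

Next we express $v$ through transition rates. For neighbours $j,k$, define $h_{jk}$ to be $1$ on $W_k$ and $0$ outside $W_k\cup S_{jk}$. On $S_{jk}$, let it be the probability that the first exit from $S_{jk}$ lands in $W_k$. Thus $h_{jk}=Ph_{jk}$ on $S_{jk}$.

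Let $Q_j$ be the kernel on $\mathsf X^N$ obtained by replacing $m(\mu)$ with $jb$ in $p^\circ$ while keeping the perturbation $p-p^\circ$. It agrees with $P$ on $V_j$. Its factors have the form (4.1) with $q_{jb}$ as the first term, so Proposition 4.2(a) applies to $Q_j(\mathbf x,\cdot)$ for every $\mathbf x$. Define
$$\Lambda_{jk}=(Q_j^{N+1}h_{jk})(0,\dots,0).$$

For $f>0$, let $\operatorname{osc}f$ be the largest value of $\log(f(\mathbf x)/f(\mathbf x'))$ over pairs that differ in one coordinate. Suppose two product laws, with entries at least $1/5$, differ in a single factor by $t$ in total variation. Then the ratio of their integrals of $f$ is at most
$$1+t\min\{5,\ e^{\operatorname{osc}f}-1\}.\tag{4.2}$$
The bound $1+5t$ also holds for every nonzero $f\ge0$.

If $\mathbf x,\mathbf x'$ differ in one coordinate, the distances between corresponding factors of $Q_j(\mathbf x,\cdot)$ and $Q_j(\mathbf x',\cdot)$ sum to at most $C\eta+N\cdot C\eta/N$. Changing the factors one at a time gives $\operatorname{osc}(Q_jf)\le C\eta$. When $\operatorname{osc}f\le1$, it also gives $\operatorname{osc}(Q_jf)\le C\eta\operatorname{osc}f$. Hence, for every nonzero $f\ge0$,
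$$\operatorname{osc}(Q_j^nf)\le(C\eta)^n,\qquad n\ge1.\tag{4.3}$$
This remains true if the $n$ kernels come from different profiles.

**Proposition 4.3.** *For neighbours $j,k$, we have $v_j\Lambda_{jk}=(1+o(1))\,v_k\Lambda_{kj}$.*

*Proof.* Let $\mathbf X$ be the stationary $P$-chain. Let $F_{jk}$ be the probability that $\mathbf X(0)\in W_j$ and that the first basin visited after time $0$ is $W_k$. The restriction of $\varpi$ to the basins is invariant for the chain watched on the basins. Therefore
$$\sum_{k\ne j}F_{jk}=\sum_{k\ne j}F_{kj}.\tag{4.4}$$
By Proposition 4.2(a), this gives, for neighbours,
$$v_je^{-N(B-C\eta)}\ge v_ke^{-N(B+C\eta)}.\tag{4.5}$$
Some $v_k$ is at least $1/4$. So every $v_j\ge e^{-C\eta N}$, and $F_{jk}\ge e^{-N(B+C\eta)}$ for neighbours.

Call a quantity *negligible* if it is $O(e^{-N(B+1/C)})$. Such a quantity is $o(F_{jk})$ for all neighbours $j,k$. By Proposition 4.2, an excursion from a basin contains a long step with probability at most
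$$e^{-N(B+1/C)}+e^{-N(B-C\eta)}\cdot2e^{\kappa N}\cdot e^{-N/C},$$
which is negligible. Thus $F_{1,-1}$ and $F_{-1,1}$ are negligible, and (4.4) gives $F_{jk}=(1+o(1))F_{kj}$ for neighbours. For the same reason, and by stationarity, $F_{jk}$ differs negligibly from
$$E\big[1_{W_j}(\mathbf X(N))\,Ph_{jk}(\mathbf X(N))\big].$$

The integrand is at most $e^{-N(B-C\eta)}$. Except with probability $(2N+1)e^{-N/C}$, the configurations $\mathbf X(0),\dots,\mathbf X(N)$ all lie in the same core. We may therefore restrict to paths that stay in $V_j$, with negligible error. On these paths $P=Q_j$. Removing the restriction at times $1,\dots,N$ for the $Q_j$-chain again causes a negligible error, by Proposition 4.2(a). Hence
$$F_{jk}=(1+o(1))\sum_{\mathbf x\in V_j}\varpi(\mathbf x)\,Q_j^{N+1}h_{jk}(\mathbf x).$$
By (4.3), the function $Q_j^{N+1}h_{jk}$ is constant up to a factor $\exp(N(C\eta)^{N+1})=1+o(1)$. Also $\varpi(V_j)=(1+o(1))v_j$. So $F_{jk}=(1+o(1))v_j\Lambda_{jk}$, and the claim follows. ∎

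The time spent in a strip need not stay bounded as $N$ grows. We therefore cannot control the influence of one agent there by adding up its effects step by step. Instead we show that a small initial push, amplified by the slope of $g$, outweighs that agent for the whole passage.

**Proposition 4.4.** *Let $\boldsymbol\pi,\boldsymbol\pi'$ differ for one agent, and let $h,h'$ be the corresponding functions $h_{jk}$. Then, on $S=S_{jk}$,*
$$h\le(1+C\eta^2)\,h'+e^{-\eta^6N/C}.$$

*Proof.* We may assume that $W_k$ lies above $S$, because the form (4.1) is preserved when all signs are reversed. Fix $\mathbf x\in S$. Let $\mathbf X$ be the $P$-chain started at $\mathbf x$, and let $T$ be its exit time from $S$.

Let $\mathcal E$ be the event that $\mathbf X(T)\in W_k$ and that each of $\mathbf X(1),\dots,\mathbf X(T)$ has at least $N/10$ coordinates equal to $-1$. By Hoeffding's inequality and Proposition 4.2(d),
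$$h(\mathbf x)\le\Pr(\mathcal E)+2e^{\kappa N}e^{-N/50}.\tag{4.6}$$

Let $\mathbf Y$ be the $P'$-chain started at $\mathbf x$, modified in its first step only. In that step, each factor has mass $\beta_0=240/(\eta N)$ moved from $-1$ to $1$. We couple $\mathbf Y$ to $\mathbf X$.

Let $n_t$ be the number of coordinates in which $\mathbf X(t)$ and $\mathbf Y(t)$ differ. Put $\ell_0=1/\eta$ and, for $t\ge1$,
$$\ell_t=\sum_i\big(Y_i(t)-X_i(t)\big),\qquad \beta_t=\tfrac12\big[g(m(\mathbf Y(t)))-g(m(\mathbf X(t)))\big].$$
Say that $\mathbf Y$ *leads* at time $t$ if $\ell_t\ge\max(n_t,2^t/\eta)$. This holds at $t=0$. If both chains are in $S$ and $\mathbf Y$ leads, then $N\beta_t\ge240\ell_t$, because the slope of $g$ on $S$ exceeds $480$.

As long as both chains are in $S$ and $\mathbf Y$ leads, generate $\mathbf Y(t+1)$ from $\mathbf X(t+1)$ in two stages, using fresh independent randomness for each coordinate. Put
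$$\bar P_i=q_{g(m(\mathbf X(t)))}+r_i'(\cdot|Y_i(t),e(\mathbf Y(t))).$$

1. Transform $X_i(t+1)$ into a variable with law $\bar P_i$, using a maximal coupling of the $i$th factor of $P(\mathbf X(t),\cdot)$ with $\bar P_i$.
2. If the result is $-1$, turn it into $1$ with probability $\beta_t/\bar P_i(-1)$.

The resulting law is $\bar P_i(y)+\beta_ty$, which is the required factor for $\mathbf Y$. Once a chain leaves $S$ or the lead is lost, let $\mathbf Y$ continue independently.

Now condition on an entire path of $\mathbf X$ in $\mathcal E$, and on $\mathbf Y$ up to a time $t$ at which the coupling is still running. Let $A_1$ and $A_2$ count the coordinates changed in the two stages. Each is a sum of independent indicators.

A coordinate changes in the first stage with probability at most five times the distance between the two coupled laws. By (4.1), this probability is at most $C\eta$ for the deviating agent and the $n_t$ disagreeing coordinates. For every other coordinate it is at most $C\eta n_t/N$. Hence
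$$EA_1\le C\eta(n_t+1)\le\ell_t,\qquad EA_2\ge\frac N{10}\cdot\frac12\cdot\beta_t\ge12\ell_t .$$
By Chernoff's bounds, $A_1\le2\ell_t$ and $A_2\ge6\ell_t$, except with probability $2e^{-\ell_t/3}$. In that case
$$\ell_{t+1}\ge2A_2-2A_1\ge A_1+A_2\ge\max(n_{t+1},6\ell_t),$$
so $\mathbf Y$ still leads. The conditional probability of ever losing the lead is thus at most $\sum_{t\ge0}2e^{-2^t/(3\eta)}\le\eta^2$.

Suppose the lead is kept, and consider the first time at which either chain is outside $S$. At that time $\mathbf X\in S\cup W_k$ and $m(\mathbf Y)>m(\mathbf X)$, so $\mathbf Y$ is above $S$. Therefore
$$\Pr(\mathbf Y\text{ first leaves }S\text{ upward})\ge(1-\eta^2)\Pr(\mathcal E).\tag{4.7}$$

It remains to undo the modification of the first step. Let $P_i'$ be the factors of $P'(\mathbf x,\cdot)$. The modified step has density at most $\exp\big(\beta_0\sum_iy_i/P_i'(y_i)\big)$ with respect to $P'(\mathbf x,\cdot)$. Under $P'(\mathbf x,\cdot)$ the summands are independent, centered and bounded by $5$. So the density never exceeds $e^{1200/\eta}$, and it is at most $e^{240\eta^2}$ outside an event of probability $e^{-\eta^6N/50}$.

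An upward exit lands in $W_k$ unless it is a long step. The left side of (4.7) is therefore at most
$$e^{240\eta^2}\big(h'(\mathbf x)+e^{-N/C}\big)+e^{1200/\eta}e^{-\eta^6N/50}.$$
Together with (4.6), this proves the claim. ∎

We can now compute the effect of one agent on a rate. To first order, it comes from the single step in which the population leaves a basin.

**Proposition 4.5.** *In the setting of Proposition 4.1(b), for neighbours $j,k$,*
$$\log\frac{\Lambda_{jk}'}{\Lambda_{jk}}=-\gamma\,(\Delta(j)-\Delta(0))+O(\eta^{3/2}).$$

*Proof.* Let the deviating agent be Agent 1. Write $Q,Q',h,h'$ for $Q_j,Q_j',h_{jk},h_{jk}'$.

Apply Proposition 4.4 in both directions and integrate against $Q'(\mathbf x,\cdot)$. By Proposition 4.2(c), the additive error is at most $e^{\kappa N-\eta^6N/C}Q'(\mathbf x,W_k)$. This is $o(1)\,Q'(\mathbf x,W_k)$, since $\kappa=O(\eta^7\log(1/\eta))$. Both $Q'h$ and $Q'h'$ are at least $Q'(\cdot,W_k)$, so $Q'h'=e^{O(\eta^2)}Q'h$.

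Next put $f=Q'h$. The kernels $Q,Q'$ differ in one factor by $O(\eta)$. By (4.2) and (4.3),
$$\Big|\log\frac{Q'Q^nf}{QQ^nf}\Big|\le(C\eta)^{n+2},\qquad n\ge0 .$$
Replacing $Q'$ by $Q$ one step at a time gives $(Q')^Nf=e^{O(\eta^2)}Q^Nf$. Thus
$$\frac{\Lambda_{jk}'}{\Lambda_{jk}}=e^{O(\eta^2)}\,\frac{Q^NQ'h}{Q^NQh}(0,\dots,0).$$

Let $(\mathbf X,\mathbf Y)$ be the configurations at times $N$ and $N+1$ of the $Q$-chain started at $(0,\dots,0)$. Let $\hat P$ be their law reweighted by $h(\mathbf Y)$ and normalized. The last ratio is the $\hat P$-expectation of $Q'(\mathbf X,\mathbf Y)/Q(\mathbf X,\mathbf Y)$. Only the first factors differ, and $|p-p^\circ|\le\eta^2$. Consequently
$$\frac{\Lambda_{jk}'}{\Lambda_{jk}}=1+\eta\Big(\sum_a\Delta(a)\,d(a,jb)\Big)\,\hat E\Big[\frac{1_{\{X_1=0\}}\,Y_1}{2q_{jb}(Y_1)}\Big]+O(\eta^2).\tag{4.8}$$

For $j=0$ the sum vanishes, and the claim follows. Let $j=1$, so that the sum equals $\Delta(1)-\Delta(0)$. We evaluate the expectation in three steps.

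First, $\hat P(X_1=0)=1/3+O(\eta)$. Before reweighting, this holds conditionally on the other coordinates of $\mathbf X$. The weight of $\mathbf X$ is $Qh(\mathbf X)$, and $\operatorname{osc}(Qh)\le C\eta$.

Second, given $\mathbf X=\mathbf x$, the law of $\mathbf Y$ is proportional to $Q(\mathbf x,\mathbf y)h(\mathbf y)$. Exchanging two coordinates of $\mathbf y$ changes $Q(\mathbf x,\mathbf y)$ by a factor $e^{O(\eta)}$. The same is true of $h(\mathbf y)$. Indeed, outside the strip $h$ depends only on $m$. Inside it, $h=Ph$, and the exchange alters only two factors of $P(\mathbf y,\cdot)$, each by $O(\eta)$. Hence, given $\mathbf X$ and $e(\mathbf Y)$, the laws of $Y_1$ and $Y_i$ agree up to a factor $e^{O(\eta)}$. Averaging over $i$ gives
$$\hat P\big(Y_1=y\mid\mathbf X,e(\mathbf Y)\big)=e(\mathbf Y)(y)+O(\eta).$$

Third, $e(\mathbf Y)$ is close to $\nu$. The weight $h$ vanishes unless $m\le\zeta+s$. For any $\mu$ with $m(\mu)\le\zeta+s$,
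$$D(\mu\|q_b)=D(\mu\|\nu)+B+\tau(\zeta-m(\mu))\ge D(\mu\|\nu)+B-\tau s .$$
Under $q_b^{\otimes N}$, the empirical distribution equals $\mu$ with probability at most $e^{-ND(\mu\|q_b)}$. Comparing $Q(\mathbf x,\cdot)$ with this law and using $Qh\ge e^{-N(B+C\eta)}$, we obtain
$$\hat P(e(\mathbf Y)=\mu\mid\mathbf X)\le e^{-N(D(\mu\|\nu)-C\eta)}.$$
There are at most $(N+1)^2$ empirical distributions. By Pinsker's inequality, $e(\mathbf Y)$ is within $C\sqrt\eta$ of $\nu$ with conditional probability $1-o(1)$.

The expectation in (4.8) therefore equals
$$\frac13\sum_y\frac{y\,\nu(y)}{2q_b(y)}+O(\sqrt\eta)=-\gamma_0+O(\sqrt\eta).$$
This proves the claim for $j=1$. For $j=-1$, the sum in (4.8) is $-(\Delta(-1)-\Delta(0))$, and the reflected argument gives $\gamma_0+O(\sqrt\eta)$ for the expectation. ∎

*Proof of Proposition 4.1.* The first two claims in (a) follow from Proposition 4.2(d). From any configuration, the next state of Agent $i$ is $0$ with probability $1/3+O(\eta^2)$. From $W_j$, the next configuration is in $V_j$ except with probability $e^{-N/C}$. Stationarity thus gives
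$$\varpi(\{x_i=0\}\cap V_j)=v_j/3+O(\eta^2).$$
The formula for $J_i^N$ now follows from the definition of $c^\circ$ and from $\|c-c^\circ\|\le\eta^2$.

For $j=\pm1$ and $k=0$, part (b) follows from Propositions 4.3 and 4.5. The remaining cases follow by subtraction.

For (c), start with the profile in which all agents choose their actions uniformly. Since $\sum_ad(a,u)=0$, the factors of $P(\mathbf x,\cdot)$ are then within $2\eta^2$ of $q_{jb}$ for $\mathbf x\in W_j$. So (4.5) holds with $\eta^2$ in place of $\eta$, and $\log(v_j/v_k)=O(\eta^2N)$. Now change the $N$ policies one at a time and apply (b). ∎

We need one elementary property of $M$.

**Proposition 4.6.** *Let $\sigma,v$ be probability vectors with $\operatorname{supp}\sigma\subset\arg\min Mv$ and $\operatorname{supp}v\subset\arg\max\sigma$. Then both are uniform.*

*Proof.* The hypotheses imply $\operatorname{supp}v\subset\arg\min Mv$. With indices modulo $3$, we have $(Mv)_a=v_a+3v_{a+1}$. If $v$ does not have full support, choose $j$ with $v_{j-1}=0<v_j$. Then $(Mv)_{j+1}=v_{j+1}<(Mv)_j$, a contradiction.

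So $v$ has full support and $Mv$ is constant. The matrix $M$ is invertible and has equal row sums, so $v$ is uniform. Every coordinate then maximizes $\sigma$, so $\sigma$ is uniform too. ∎

*Proof of Theorem 3.2.* We show that (a) and (b) hold with $\mathcal U=\mathcal U_\eta$ and $\varepsilon=\gamma/10$ for all sufficiently small $\eta$.

Suppose that (a) fails along a sequence $\eta\to0$. For each such $\eta$, choose a game in $\mathcal U_\eta$, an $N\ge N_0(\eta)$ and a profile with average regret at most $\gamma/10$. Passing to a subsequence, assume $v\to v^*$ and $\bar\sigma\to\sigma^*$.

By Proposition 4.1(b), a unilateral deviation changes $v$ by $O(\eta)$. Proposition 4.1(a) and the regret bound then give
$$\bar\sigma^\top Mv\le\min_a(Mv)_a+O(\eta).$$
Hence $\operatorname{supp}\sigma^*\subset\arg\min Mv^*$. Since $\gamma N\to\infty$, Proposition 4.1(c) gives $\operatorname{supp}v^*\subset\arg\max\sigma^*$. By Proposition 4.6, both $v^*$ and $\sigma^*$ are uniform.

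Let Agent $i$ deviate to the policy that always selects $a$, and put $\Delta=\delta_a-\sigma_i$. By Proposition 4.1(a) and (b), the new weights satisfy
$$v_j'-v_j=\gamma v_j\Big(\Delta(j)-\sum_kv_k\Delta(k)\Big)+O(\eta^{3/2})=\frac\gamma3\Delta(j)+o(\gamma).$$
Here $o(\gamma)$ refers to the sequence $\eta\to0$ and is uniform in $i$ and $a$. As $M(a,a)=1$, we obtain
$$R_i^N(\boldsymbol\pi)\ge\sigma_i^\top Mv-(Mv)_a+\frac\gamma3\big((M\sigma_i)_a-1\big)+o(\gamma).$$
Multiply by $\bar\sigma(a)/N$ and sum over $i$ and $a$. The first two terms cancel. Since $\bar\sigma^\top M\bar\sigma\to4/3$,
$$\frac1N\sum_iR_i^N(\boldsymbol\pi)\ge\frac\gamma3\big(\bar\sigma^\top M\bar\sigma-1\big)+o(\gamma)=\frac\gamma9+o(\gamma).$$
This contradicts the bound $\gamma/10$ and proves (a).

For (b), we use the sets $\{\mu:|m(\mu)-jb|\le\rho\}$. Consider any sequence $\eta\to0$ with games in $\mathcal U_\eta$, integers $N\ge N_0(\eta)$ and $(\gamma/10)$-Nash lotteries. With expectations taken over the draws, pass to a subsequence along which $Ev\to v^*$ and $E\sigma_1\to\sigma^*$.

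Replacing the policy of Agent 1 by a fixed one changes $v$ by $O(\eta)$ and makes it independent of $\sigma_1$. The equilibrium condition therefore gives
$$(E\sigma_1)^\top M\,Ev\le\min_a(M\,Ev)_a+O(\eta).$$
Also $\bar\sigma\to\sigma^*$ in probability. By Proposition 4.1(c), $v_j\to0$ in probability whenever $j\notin\arg\max\sigma^*$. Thus Proposition 4.6 applies, and $v^*$ is uniform. Hence $E\varpi(V_j)\to1/3$ for each $j$ along every such sequence, which proves (b) for small $\eta$. ∎

## 5. Proof of Theorem 3.3

Under a profile, the pairs $z_i(t)=(x_i(t),a_i(t))$ form a Markov chain with kernel $\prod_iK_{\pi_i}(\cdot|z_i,e)$. This kernel is weakly continuous jointly in the profile and the configuration. It contracts total variation by the factor $1-\lambda(\mathsf X)^N$. Hence its invariant law is a uniform limit of $n$-step laws that are continuous in the profile. It follows that $J_i^N$ is continuous on $\Pi^N$ and that $U_N$ is continuous on $\Pi\times\mathcal P(\Pi)$.

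**Proposition 5.1.** *Let $\boldsymbol\pi^N$ be random profiles such that $\frac1N\sum_i\delta_{\pi_i^N}$ converges in probability to a nonrandom $\theta$. Let $\Gamma_N$ be the law of $(e_t)_{t\in\mathbb Z}$ when the chain is stationary given the profile. Then $(\Gamma_N)$ is tight. Along any subsequence on which $\Gamma_N\to\Gamma$:*

*(a) $\Gamma$ is consistent with $\theta$, and $\frac1N\sum_iEJ_i^N(\boldsymbol\pi^N)\to\int J_\Gamma\,d\theta$.*

*(b) If $\pi_1^N$ is nonrandom and converges to $\pi$, then $EJ_1^N(\boldsymbol\pi^N)\to J_\Gamma(\pi)$.*

*Proof.* Iterating the drift inequality from a deterministic start and passing to the invariant law gives $Ew(x_i(t))\le L/(1-\alpha)$. Put
$$\xi_t^N=\frac1N\sum_i\delta_{(\pi_i^N,z_i(t))}\in\mathcal P(\Pi\times\mathsf Z).$$
Since $\Pi$ and $\mathsf A$ are compact, the moment bound makes the processes $(\xi_t^N,z_1(t))_{t\in\mathbb Z}$ tight. Let $(\xi_t,z(t))_{t\in\mathbb Z}$ be a limit in law along a further subsequence, and let $\mu_t$ be the $\mathsf X$-marginal of $\xi_t$. Then $\boldsymbol\mu$ has the shift-invariant law $\Gamma$, and the $\Pi$-marginal of $\xi_t$ is $\theta$.

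For $\xi\in\mathcal P(\Pi\times\mathsf Z)$ with $\mathsf X$-marginal $\mu$, define
$$\Phi(\xi)(d\pi,dz')=\int_{\mathsf Z}\xi(d\pi,dz)\,K_\pi(dz'|z,\mu).$$
The joint continuity of $K$ makes $\Phi$ continuous. For bounded continuous $f$, conditional independence of the agents gives
$$E\big|\xi_{t+1}^N(f)-\Phi(\xi_t^N)(f)\big|^2\le\|f\|^2/N .$$
Hence $\xi_{t+1}=\Phi(\xi_t)$ almost surely. Iterating from time $t-n$ and letting $n\to\infty$ yields
$$\xi_t(d\pi,dz)=\theta(d\pi)\,G_t(\pi,\boldsymbol\mu)(dz).$$
This proves consistency. The mean cost of the agents equals $E\int c(z,e_0)\,d\xi_0^N$, so it converges to $\int J_\Gamma\,d\theta$.

For (b), let $f$ be bounded and continuous. Let $H$ be a bounded continuous function of finitely many $(\xi_u^N,z_1(u))$ with $u\le t$. Then
$$E\big[Hf(z_1(t+1))\big]=E\Big[H\int f\,dK_{\pi_1^N}(\cdot|z_1(t),e_t)\Big],$$
and this identity passes to the limit. Thus $z(t+1)$ has conditional law $K_\pi(\cdot|z(t),\mu_t)$ given $(\xi_u,z(u))_{u\le t}$.

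The future of $\xi$ is a function of $\xi_t$, so this conditioning already includes the whole flow $\boldsymbol\mu$. Consequently, given $\boldsymbol\mu$, the law of $z(0)$ is $G_0(\pi,\boldsymbol\mu)$. The cost of Agent 1 converges to $Ec(z(0),\mu_0)=J_\Gamma(\pi)$. Neither limit depends on the further subsequence. ∎

*Proof of Theorem 3.3.* Let $(\pi^{(k)})_{k\ge1}$ be dense in $\Pi$, and put $\vartheta=\sum_k2^{-k}\delta_{\pi^{(k)}}$. For $t\in[0,1]$, consider the correspondence on $\mathcal P(\Pi)$ given by
$$\theta\mapsto\big\{(1-t)\theta'+t\vartheta:\ \theta'\text{ is concentrated on }\arg\min U_N(\cdot,\theta)\big\}.$$
It has a closed graph and nonempty convex values, and its domain is a compact convex subset of a locally convex space. By the Kakutani–Fan–Glicksberg theorem [11], it has a fixed point. Any fixed point is a $2t\|c\|$-Nash lottery. Taking $t=0$ proves (a).

For (b), let $\theta_N$ be a fixed point for $t_N=\min\{1,\varepsilon_N/(1+2\|c\|)\}$. By compactness of $\mathcal P(\Pi)$ and Proposition 5.1, every subsequence has a further subsequence along which $(\theta_N,\Gamma_N(\theta_N))$ converges to some $(\theta,\Gamma)$. Moreover, $\Gamma$ is consistent with $\theta$, and
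$$\int U_N(\pi,\theta_N)\,\theta_N(d\pi)\to\int J_\Gamma\,d\theta .$$

Fix $k$, and let $n_k$ be the number of agents who draw $\pi^{(k)}$. It is binomial, with $En_k\ge2^{-k}Nt_N\to\infty$. By exchangeability, every event $\mathcal E$ determined by the empirical flow satisfies
$$\Pr(\mathcal E\mid\pi_1=\pi^{(k)})=E\Big[1_{\mathcal E}\,\frac{n_k}{En_k}\Big].$$
This differs from $\Pr(\mathcal E)$ by at most $(En_k)^{-1/2}$. So the law of the flow still converges to $\Gamma$ when Agent 1 uses $\pi^{(k)}$.

Proposition 5.1(b) now gives $U_N(\pi^{(k)},\theta_N)\to J_\Gamma(\pi^{(k)})$. The $\varepsilon_N$-Nash property yields $\int J_\Gamma\,d\theta\le J_\Gamma(\pi^{(k)})$ for every $k$. Since $J_\Gamma$ is continuous, $\theta$ is concentrated on its minimizers. This proves (b).

For (c), suppose that along some sequence $N\to\infty$, Agent 1 gains more than $\varepsilon$ by deviating to a policy $\pi^N$. We may assume $\pi^N\to\pi$. With or without the deviation, the empirical distribution of policies converges to $\delta_{\pi^*}$. By Proposition 5.1(a) and the hypothesis, both flows converge in law to the constant flow $\mu^*$. By Proposition 5.1(b), the gain converges to $J_{\mu^*}(\pi^*)-J_{\mu^*}(\pi)\le0$, a contradiction. ∎

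## 6. Conclusion

When transitions depend on the mean-field term, drift and minorization do not guarantee approximate Nash equilibria in stationary local policies, however large the population. The failure occurs on an open set of three-state games, where one agent has a nonvanishing effect on the weights of metastable phases. If the transitions are also continuous in total variation, private lotteries over stationary policies restore existence. Suitable approximate equilibria in lotteries then converge, along subsequences, to weak mean-field equilibria.

Both theorems restrict deviations to stationary local policies. The corresponding questions for agents who use a clock or their whole local history are not settled here.
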